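\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\eqv}{\mathrel{\theta}}

\title{Observer-Size Thresholds for Valid Prime-Return Languages\\under Unique Relative Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be a context-free language that is substitutable relative to a morphism $h$ into a finite monoid, the observer. Suppose that the congruence ${\equiv_L}\cap\ker h$ isolates the empty word and has finitely many primes. Using a computer-checked observer with $36$ elements, Kuriyama showed that unique exact prime factorization (UF) is compatible with infinitely many valid productions. That work asks whether $36$ can be lowered, and whether the languages $\Val_P$ of valid right-hand sides are always regular.

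We show that UF implies neither regularity nor context-freeness of $\Val_P$, already for an observer with two elements. This size is optimal. A second threshold lies at exactly five elements. For every observer of order at most four, each $\Val_P$ is multiple context-free, and it is finite when the relative quotient is finite. Both conclusions fail for a monoid of order five, even under UF. Finally, for the language $\{a,b\}^+$ of the original separation, we replace the $36$-element quotient by an $11$-element one. No proof uses machine computation.
\end{abstract}

\section{Introduction}

Strong learning of a context-free language requires a canonical grammar for the learner to converge to. For the substitutable languages of Clark and Eyraud~\cite{CE}, Clark~\cite{Clark} built such a grammar from the prime congruence classes and the valid productions between them. In that setting factorization into primes is unique, and finitely many primes give finitely many valid productions.

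Kuriyama~\cite{K} carried this construction over to the syntactic congruence refined by a finite observer $h:\Sigma^*\to M$. The main theorem of~\cite{K} states that unique factorization (UF) does not imply finiteness of the valid productions (FRP), even when the quotient is finite. The witness has $36$ elements. The remedy proposed there is the finite-state property (FSRP), which asks that the valid right-hand sides of each prime $P$ form a regular language $\Val_P$. No example without this property was found.

We prove that the remedy can fail, and we determine how large the observer must be for each kind of failure. Call a pair $(L,h)$ \emph{admissible} if $L$ is a nonempty $h$-substitutable context-free language, the pair is unit-separated, and it has finitely many relative primes. The definitions are recalled in Section~\ref{sec:prelim}.

\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=2.2em]
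\item UF does not imply FSRP. One admissible UF pair with $|M|=2$ has all $\Val_P$ context-free and one of them nonregular (Theorem~\ref{thm:nonreg}). Another has a $\Val_P$ that is not context-free (Theorem~\ref{thm:noncf}). Since $|M|=1$ forces FRP, the size is optimal.
\item For every admissible pair with $|M|\le4$, each $\Val_P$ is multiple context-free (Theorem~\ref{thm:mcf}), and a finite quotient forces FRP (Corollary~\ref{cor:finite}).
\item Both statements fail for $|M|=5$, even under UF (Theorem~\ref{thm:five}). In particular, the least observer that separates UF from FRP with a finite quotient has exactly five elements.
\item For $L=\{a,b\}^+$ there is a separating quotient with $11$ elements and four primes (Theorem~\ref{thm:eleven}). We do not claim that $11$ is minimal.
\end{enumerate}
These results answer the first three questions of~\cite[Section~17]{K}.

\section{Related work and positioning}

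The notions of prime class and valid production are due to Clark~\cite{Clark}. Substitutability relative to a finite observer comes from~\cite{K0}. Relative primes, FRP and FSRP come from~\cite{K}, which is the closest earlier work. From it we use the existence of prime factorizations, the behaviour of shortest words in exact products, the argument for residual splitting, and the theorem that group observers give FRP. The idea that a sequence of primes may fill only part of its class, called under-saturation there, also underlies our examples.

\paragraph{Self-avoiding walks.}
A valid right-hand side can be viewed as a walk without shortcuts in a tree-like graph. Lindorfer and Woess~\cite{LW} and Lehner and Lindorfer~\cite{LL} characterized the quasi-transitive graphs whose self-avoiding walks form a context-free or a multiple context-free language. Their results suggested Theorems~\ref{thm:mcf} and~\ref{thm:noncf}, although our proofs do not use them. Our walks may revisit a vertex, and the main task for small observers is to bound the number of revisits.

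\paragraph{Standard tools.}
We use stability of finite monoids~\cite{Pin} and Ramsey's theorem. Placing a prefix-rewriting graph on a tree and describing it in monadic second-order (MSO) logic goes back to Muller and Schupp~\cite{MS}. We need two facts about multiple context-free languages.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item They have semilinear Parikh images and are closed under intersection with regular languages~\cite{Seki}.
\item If a set of words is the image of a regular set of finite ranked trees under an MSO transduction, with set parameters and finitely many copies of the input allowed, then it is multiple context-free. Indeed, such sets are output languages of deterministic tree-walking transducers (\cite{EH} and \cite[Section~6]{Eng}), and these are the multiple context-free languages~\cite{Weir}.
\end{enumerate}

\section{Relative classes, primes, and a uniqueness test}
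\label{sec:prelim}

Let $\Sigma$ be a finite alphabet, $L\subseteq\Sigma^*$, and $h:\Sigma^*\to M$ a morphism into a finite monoid. A \emph{context} of a word $x$ is a pair $(u,v)$ with $uxv\in L$. The word is \emph{live} if it has a context, and its \emph{type} is $h(x)$. Write $x\eqv y$ if $x$ and $y$ have the same type and the same contexts. A \emph{class} is a class $[x]$ of this congruence. The quotient $\Sigma^*/\theta$ is finite exactly when $L$ is regular.

The language is \emph{$h$-substitutable} if any two words of the same type with a common context lie in one class. The pair is \emph{unit-separated} if $[\eps]=\{\eps\}$.

We write $X\cdot Y$ for the product of sets of words and $X*Y$ for the product of classes in the quotient. A live non-unit class is \emph{composite} if it equals $X\cdot Y$ for non-unit classes $X,Y$, and \emph{prime} otherwise. The set of primes is $\Pcal$. Each live non-unit class is a set product of primes~\cite[Theorem~4.4]{K}. Such a product is an \emph{exact prime factorization}, and UF means that it is always unique.

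For $\alpha\in\Pcal^*$, let $\overline\alpha$ be its set product and $[\alpha]$ the class containing $\overline\alpha$. A \emph{block} is a nonempty contiguous part of $\alpha$. The sequence is \emph{irreducible} if no block of length at least two has a prime class. The language $\Val_P$ consists of the sequences of length at least two that have class $P$ and whose proper blocks are all irreducible. Its members are called \emph{valid}. An admissible pair has FRP if every $\Val_P$ is finite, and FSRP if every $\Val_P$ is regular.

The following is a two-sided form of~\cite[Theorem~7.1]{K}.

\begin{lemma}[Division]
\label{lem:div}
Let $L$ be $h$-substitutable, let $A,B$ be classes, and let $X$ be a live class. The equation $A*Y*B=X$ has at most one solution $Y$ of each type.
\end{lemma}

\begin{proof}
Take $a\in A$, $b\in B$ and a context $(u,v)$ of $X$. Every word of every solution has the context $(ua,bv)$.
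\end{proof}

Let $\ell(X)$ be the length of a shortest word of $X$.

\begin{definition}[Rigid classes]
A live non-unit class $P$ is \emph{left-rigid} if, for each $0<j<\ell(P)$, the length-$j$ prefixes of its shortest words do not all lie in one class. \emph{Right-rigid} is defined with suffixes. The class is \emph{lexical} if $\ell(P)=1$, in which case it is both left- and right-rigid.
\end{definition}

\begin{lemma}[Uniqueness test]
\label{lem:test}
Left-rigid and right-rigid classes are prime. Suppose that a live class $X$ is the set product of an irreducible sequence $P_1\cdots P_k$ with $k\ge2$, where $P_1$ is left-rigid, $P_k$ is right-rigid, and the other $P_i$ are lexical. Then $X$ has no other exact prime factorization.
\end{lemma}

\begin{proof}
If $X$ is a set product of non-unit classes $Y_1,\dots,Y_m$, then every shortest word of $X$ is a concatenation of shortest words of the $Y_i$, as in~\cite[Lemma~4.2]{K}. All shortest words are therefore cut at the same offsets. At each such offset their prefixes lie in one class, and so do their suffixes. This proves the first assertion.

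For the second, every concatenation of shortest words of the $P_i$ is a shortest word of $X$. Hence no cut falls strictly inside $P_1$ or $P_k$, and none can fall inside a lexical factor. Each $Y_i$ is thus the class of a block of $P_1\cdots P_k$. If $Y_i$ is prime, that block has length one.
\end{proof}

\section{Bounded recurrence for observers of order at most four}
\label{sec:rec}

In this section and the next, $(L,h)$ is admissible. UF is not assumed. The \emph{states} of a valid word $P_1\cdots P_k$ are the live classes
\[
S_i=[P_{i+1}\cdots P_k]\qquad(0\le i\le k).
\]
We show that if $|M|\le4$, a state can recur only boundedly often.

\subsection{Loops and deep primes}

Fix a live class $S$ and an idempotent $e\in M$. A \emph{loop} is a nonempty word $w$ with $h(w)=e$ and $[w]*S=S$. Assume that a loop exists. By Lemma~\ref{lem:div} and unit separation, the loops form one live non-unit class $\Lambda$, with $\Lambda*\Lambda=\Lambda$. Moreover $e\ne1$, since otherwise a loop would be congruent to $\eps$.

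Call an element of $M$ \emph{deep} if it lies in $MeM$, and \emph{shallow} otherwise. Words, classes and blocks are deep or shallow according to their type. Factors of shallow words are shallow. The identity is shallow, because in a finite monoid $1\in MeM$ would make the idempotent $e$ invertible.

\begin{lemma}[Absorption]
\label{lem:abs}
If $uxv$ and $w$ are loops and $x$ is deep, then $xvwux\eqv x$.
\end{lemma}

\begin{proof}
Put $q=h(x)$ and $f=h(xvwu)$. Since $h(uxv)=h(w)=e$, we have $f^2=f$ and $h(u)fh(xv)=e$. Thus $f\in qM$ and $q\in MeM\subseteq MfM$. Stability of finite monoids says that $f\in qM$ and $q\in MfM$ imply $q\in fM$. Hence $fq=q$, so $xvwux$ and $x$ have the same type. Both classes solve $[u]*Y*[v]=\Lambda$, and Lemma~\ref{lem:div} applies.
\end{proof}

The size of $M$ enters only through the next lemma.

\begin{lemma}[Deep-prime lemma]
\label{lem:deep}
Let $|M|\le4$, and let $\gamma$ be an irreducible prime sequence of class $\Lambda$. Every deep block of $\gamma$ contains a deep prime.
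\end{lemma}

\begin{proof}
Inside the given block choose a shortest deep block $Q_1\cdots Q_r$, and suppose $r\ge2$. Its class $X$ is composite, say $X=Y\cdot Z$ with $Y,Z$ non-unit. Choose $x\in X$ and a loop $w=uxv$. Lemma~\ref{lem:abs} gives $xvw^2ux\in X$. When this word is split as an element of $Y\cdot Z$, one part contains a whole copy of $w$. So $Y$ or $Z$ is deep. The rest of the argument is left--right symmetric, and we assume that $Z$ is deep.

Fix $x'\in\overline{Q_2\cdots Q_r}$. By minimality, $x'$ and $Q_1$ are shallow. For each $x_1\in Q_1$ write $x_1x'=yz$ with $y\in Y$ and $z\in Z$. The deep word $z$ is not a suffix of $x'$, so
\[
x_1=yt,\qquad z=tx',\qquad t\ne\eps.
\]
If all the words $t$ obtained in this way had the same type, Lemma~\ref{lem:div} would put them in one non-unit class $T$. Then $Q_1=Y\cdot T$, contrary to primality. So two distinct types $\mu,\mu'$ occur. With $\zeta=h(Y)$ and $\rho=h(x')$ they satisfy
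\begin{equation}
\label{eq:four}
\zeta\mu=\zeta\mu'=h(Q_1),\qquad \mu\rho=\mu'\rho=h(Z).
\end{equation}

The elements $\zeta,\mu,\mu',\rho$ are shallow. Neither $\zeta$ nor $\rho$ is $1$, because $\mu\ne\mu'$. Neither $\mu$ nor $\mu'$ is $1$, because $\rho$ is shallow and $h(Z)$ is deep. Hence $M=\{1,\mu,\mu',e\}$ and $\zeta,\rho\in\{\mu,\mu'\}$. Now the first equation of~\eqref{eq:four} gives $\zeta\rho=h(Q_1)$, and the second gives $\zeta\rho=h(Z)$. One of these is shallow and the other deep, a contradiction.
\end{proof}

\begin{lemma}[Shallow gaps]
\label{lem:gap}
There is a finite set $\mathcal G$ of classes, independent of $S$ and $e$, with the following property. Let $w=ugv$ be a loop with $g$ shallow, and suppose that each of $gv$ and $v$ has a prefix belonging to a deep prime. Then $[g]\in\mathcal G$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:div}, only finitely many classes $Y$ satisfy $Y*Q=Q$ for some prime $Q$. Let $b$ bound $\ell(Y)$ for all of them. Put
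\[
\lambda=gvwu,\qquad \lambda'=vwug.
\]
If $q$ is the given prefix of $gv$, then $\lambda q\eqv q$ by Lemma~\ref{lem:abs}. Likewise $\lambda'q'\eqv q'$ for the given prefix $q'$ of $v$. So there are words $\lambda_0\eqv\lambda$ and $\lambda_0'\eqv\lambda'$ of length at most $b$.

The word $\lambda g=g\lambda'$ is a nonempty factor of $w^3$, so its class $X$ has an exact prime factorization $Y_1\cdots Y_m$. This class also contains $gvw^mug$. The $m-1$ cuts of that word leave some copy of $w$ intact, so some $Y_i$ is deep.

Now factor $\lambda_0g\in X$. Its $Y_i$-factor cannot lie inside $g$, so it begins inside $\lambda_0$, and $i\le b$. Factoring $g\lambda_0'\in X$ gives $m-i+1\le b$ in the same way. Thus $m<2b$. Both $X$ and $[\lambda]$ therefore range over fixed finite sets. Since $[\lambda]*[g]=X$, so does $[g]$, by Lemma~\ref{lem:div}.
\end{proof}

\begin{lemma}[Localization of the first deep prime]
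\label{lem:loc}
Let $|M|\le4$. Write each irreducible sequence of class $\Lambda$ as $\gamma'Q\gamma''$, where $Q$ is its first deep prime. For fixed $S$ and $e$, the class $[Q\gamma'']*S$ takes at most $|\mathcal G|(1+|M|)$ values.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deep}, the prime $Q$ exists and $\gamma'$ is shallow.

Fix an exact prime factorization $\xi$ of $\Lambda$ of least length. It is irreducible, since replacing a block by its class keeps the set product equal to $\Lambda$. Hence $\xi=\xi'\xi''$, where $\xi'$ is shallow and $\xi''$ begins with a deep prime. Put $T=[\xi'']*S$, a live class.

Take a loop $w=w'w''$ with $w'\in\overline{\gamma'}$ and $w''\in\overline{Q\gamma''}$. By exactness, also $w=x'x''$ with $x'\in\overline{\xi'}$ and $x''\in\overline{\xi''}$. One of the shallow words $w',x'$ is a prefix of the other, with a shallow remainder $g$. Lemma~\ref{lem:gap} gives $[g]\in\mathcal G$. The class $R=[Q\gamma'']*S$ satisfies $R=[g]*T$ or $T=[g]*R$. The bound follows from Lemma~\ref{lem:div}.
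\end{proof}

\subsection{The recurrence bound}

\begin{theorem}[Bounded recurrence]
\label{thm:rec}
Let $(L,h)$ be admissible with $|M|\le4$. There is a constant $c$ such that no class occurs more than $c$ times among the states of a valid word.
\end{theorem}

\begin{proof}
Suppose not, and let $n$ be large. By Ramsey's theorem, some valid word has indices $1\le i_0<\dots<i_n$ with a common state $S$, such that all blocks between two of these indices have the same type $e$. This type is idempotent. The block $\gamma_r$ between $i_{r-1}$ and $i_r$ is irreducible, and its class is the loop class $\Lambda$ of $(S,e)$. Write $\gamma_r=\gamma_r'Q_r\gamma_r''$ as in Lemma~\ref{lem:loc}.

By Lemmas~\ref{lem:loc} and~\ref{lem:div}, the number of possible triples
\[
\bigl(Q_r,\ [\gamma_r'']*S,\ h([\gamma_r'])\bigr)
\]
is bounded in terms of $(L,h)$ alone. For $n$ large, two indices $r$ and $s\ge r+2$ give the same triple. Call its first two entries $Q$ and $R$, and consider the proper block
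\[
\beta=Q\,\gamma_r''\,\gamma_{r+1}\cdots\gamma_{s-1}\,\gamma_s'\,Q.
\]
Its middle part $\gamma_{r+1}\cdots\gamma_{s-1}$ has class $\Lambda$, and $\gamma_s'$ has the same type as $\gamma_r'$. By Lemma~\ref{lem:abs}, $\beta$ has type $h(Q)$. Also
\[
[\beta]*R=[Q\gamma_r''\gamma_{r+1}\cdots\gamma_s]*S=Q*R,
\]
and this class is live. Lemma~\ref{lem:div} gives $[\beta]=Q$, contradicting validity.
\end{proof}

\begin{corollary}[Finite quotients]
\label{cor:finite}
An admissible pair with $|M|\le4$ and finite relative quotient has FRP.
\end{corollary}

\begin{proof}
Every valid word has length less than $c\,|\Sigma^*/\theta|$, and $\Pcal$ is finite.
\end{proof}

\section{Normal forms and multiple context-free presentation}

Order $\Sigma$, and let $\omega(X)$ be the shortlex least word of the class $X$. Such words are called \emph{normal}. Every factor of a normal word is normal. Consequently, if a class $X$ is the set product of classes $X_1,\dots,X_k$, then
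\begin{equation}
\label{eq:omega}
\omega(X)=\omega(X_1)\cdots\omega(X_k).
\end{equation}

\begin{lemma}[Locality of normal forms]
\label{lem:normal}
For an admissible pair there are a finite set $\mathcal F\subseteq\Sigma^+$ and a constant $b$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item a live word is normal if and only if it has no factor in $\mathcal F$;
\item if $Q$ is prime and $R=Q*R'$ is live, then $\omega(R)=ut$ and $\omega(R')=u't$, where $|u|,|u'|\le b$ and $[u]=Q*[u']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal F$ consist of the live non-normal words whose proper factors are all normal. Only its finiteness needs proof. Let $w\in\mathcal F$. If $[w]=Y\cdot Z$ with $Y,Z$ non-unit, then $w=\omega(Y)\omega(Z)$, which is normal by~\eqref{eq:omega}. So $[w]$ is prime. Moreover $w=a\,\omega(R)$ for a letter $a$ and a class $R$ with $[a]*R=[w]$. Lemma~\ref{lem:div} leaves finitely many possibilities.

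(ii) Let $X_1\cdots X_k$ be an exact prime factorization of $R$, and write $\omega(Q)\omega(R')=x_1\cdots x_k$ with $x_i\in X_i$. Take the least $j$ such that $x_1\cdots x_j=\omega(Q)u'$ for some word $u'$. Then $j\le\ell(Q)$, and $\omega(R')=u't$ with $t=x_{j+1}\cdots x_k$. The words $u',x_{j+1},\dots,x_k$ are factors of $\omega(R')$ and hence normal. By~\eqref{eq:omega}, $\omega(R)=ut$ with $u=\omega(X_1)\cdots\omega(X_j)$, and $[u]=Q*[u']$. There are finitely many possible $u$, and so finitely many possible $u'$ by Lemma~\ref{lem:div}.
\end{proof}

\begin{theorem}[Multiple context-free presentation]
\label{thm:mcf}
If $(L,h)$ is admissible and $|M|\le4$, then every $\Val_P$ is multiple context-free.
\end{theorem}

\begin{proof}
For words $z,z'$ with no factor in $\mathcal F$, write $z\to_Qz'$ if $z=ut$ and $z'=u't$, where $|u|,|u'|\le b$ and $[u]=Q*[u']$. This implies $[z]=Q*[z']$. By Lemma~\ref{lem:normal}, the converse holds for live normal words.

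We claim that a sequence $P_1\cdots P_k$ with $k\ge2$ lies in $\Val_P$ exactly when there are words $z_0=\omega(P),z_1,\dots,z_k=\eps$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $z_{i-1}\to_{P_i}z_i$ for all $i$;
\item there are no indices $i,j$ with $j-i\ge2$ and $(i,j)\ne(0,k)$ for which some prime $Q$ satisfies both $z_i\to_Qz_j$ and $h(Q)=h(P_{i+1})\cdots h(P_j)$.
\end{enumerate}
Indeed, (a) is solvable exactly when the sequence has class $P$, and it then forces $z_i=\omega(S_i)$. By Lemma~\ref{lem:div}, the two conditions on $Q$ in (b) say precisely that $[P_{i+1}\cdots P_j]=Q$.

View a finite suffix-closed set $\mathcal T\subseteq\Sigma^*$ as a tree with root $\eps$, in which $az$ is the $a$-child of $z$. Each relation $\to_Q$ is MSO-definable on these trees. It prescribes one of finitely many short routes between two nodes, together with a regular condition on their paths to the root.

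By Theorem~\ref{thm:rec}, each word occurs at most $c$ times among the $z_i$. Numbering the occurrences turns $z_0,\dots,z_k$ into a simple path in $\mathcal T\times\{1,\dots,c\}$, for a suitable $\mathcal T$. An edge is specified at its source by $Q,u,u'$ and the number of the target copy. Finitely many set parameters therefore encode the path.

MSO logic can express that the parameters describe a single simple path with at least two edges, from a copy of $\omega(P)$ to a copy of the root, satisfying (a). It can also express (b), since the product of the types along a subpath is computed by a finite automaton. Outputting the primes along the path is thus an MSO transduction with image $\Val_P$. Now apply (F2).
\end{proof}

\section{Unique factorization without finite-state presentation: two-element witnesses}

In the examples we omit the dot in set products, and use angle brackets where needed to delimit the primes of a sequence.

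\subsection{Path languages}

Let $\Sigma$ be the edge set of a finite directed graph with distinct vertices $\sigma,\tau$. Label the edges by elements of a group, and label each path by the product of its edge labels. A \emph{path language} consists of all paths from $\sigma$ to $\tau$ with one prescribed label. A \emph{path set} is a nonempty set consisting of all nonempty paths with a given origin, end and label.

Our groups will be $\mathbb Z$ and the infinite dihedral group. A path language is then context-free, since one counter and a finite control can compute the label.

\begin{lemma}[Classes of a path language]
\label{lem:path}
Let $L$ be a nonempty path language. Suppose that $h(w)\ne1$ for every nonempty closed path $w$ with trivial label. Then $L$ is $h$-substitutable and $(L,h)$ is unit-separated. The live non-unit classes are obtained by partitioning each live path set according to type.
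\end{lemma}

\begin{proof}
A context of a nonempty word determines its origin, its end and, by cancellation, its label. Conversely, words of one path set have the same contexts. A nonempty word that shares a context with $\eps$ is a closed path with trivial label, so its type differs from $h(\eps)$.
\end{proof}

For the rest of this section the observer is the multiplicative monoid $\{1,0\}$.

\subsection{A nonregular valid-return language}

Put
\[
U=\{u,az,bz\},\qquad L_1=\bigcup_{n\ge0}U^nrd^n.
\]
Let $h(a)=1$, and let the five other letters have type $0$. Write $G=\{a,b\}$, $Z=\{z\}$ and $D=\{d\}$.

\begin{theorem}[UF--FSRP separation]
\label{thm:nonreg}
The pair $(L_1,h)$ is admissible and has UF. Its primes are
$\{a\}$, $\{b\}$, $U$, $Z$, $D$, $L_1$, $UG$ and $ZG$. One has
\[
\Val_{L_1}=\{\pr U\pr{L_1}\pr D\}\ \cup\
\{\pr{UG}\pr{ZG}^{n-2}\pr Z\pr{L_1}\pr D^n:n\ge2\},
\]
and every other $\Val_P$ is finite. Thus all $\Val_P$ are context-free, and FSRP fails.
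\end{theorem}

\begin{proof}
Take edges $u:\sigma\to\sigma$ and $a,b:\sigma\to g$ with label $1\in\mathbb Z$, edges $z:g\to\sigma$ and $r:\sigma\to\tau$ with label $0$, and $d:\tau\to\tau$ with label $-1$. Then $L_1$ is the path language of label $0$. No nonempty closed path has label $0$, so Lemma~\ref{lem:path} applies. The path sets are all live, and they are the products
\[
Z^iU^nG^j,\qquad Z^iU^nL_1,\qquad Z^iL_1D^n,\qquad D^n
\qquad(i,j\in\{0,1\},\ n\ge0)
\]
other than $\{\eps\}$. The only nonempty path of type $1$ is $a$. So $G$ splits into the classes $\{a\}$ and $\{b\}$, and every other path set is a class.

The first six listed classes are lexical, and $UG,ZG$ are right-rigid. Every remaining live non-unit class factors as displayed, with a final $G$ attached to the preceding symbol. The set product of any block of such a factorization is again a class. Hence the factorization is irreducible, and Lemma~\ref{lem:test} gives UF. The primes other than $L_1$ are finite sets, so their valid languages are finite.

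A valid word for $L_1$ has the form $\beta\pr{L_1}\pr D^n$ with $n\ge1$ and $[\beta]=U^n$. If an interior boundary of $\beta$ were at $\sigma$, the part of $\beta$ after it, followed by $\pr{L_1}$ and the matching number of $\pr D$'s, would be a proper block of class $L_1$. So $\beta=\pr U$, or $\beta=\pr A\pr{ZG}^m\pr Z$ with $A\in\{\{a\},\{b\},UG\}$. If $A$ is a singleton, the first two primes of $\beta$ have the prime class $U$ or $UG$. Only the displayed words remain.

Conversely, each of their proper blocks of length at least two has one of the classes
\[
U^{j+1}G,\quad U^{j+1},\quad U^jL_1,\quad ZU^jG,\quad ZU^j,\quad ZU^jL_1,\quad ZL_1D^{j-1},\quad L_1D^j,\quad D^{j+1}
\]
with $j\ge1$. All of these are composite.
\end{proof}

\subsection{A valid-return language that is not context-free}

Let $\Gamma=\langle u,r\mid r^2=1,\ rur=u^{-1}\rangle$. Write $(n,+)$ for $u^n$ and $(n,-)$ for $u^nr$, and call $n$ the \emph{height}. Right multiplication by $r$ changes the sign, and right multiplication by $u$ acts by
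\[
(n,+)\mapsto(n+1,+),\qquad(n,-)\mapsto(n-1,-).
\]
Each $\gamma\in\Gamma$ is represented by exactly one \emph{reduced word}, namely one of $\eps,r,u^n,u^nr,ru^n,ru^nr$ with $n\ge1$. Let $|\gamma|$ be its length. Factors of reduced words are reduced.

Consider the graph on $\sigma,\tau,x,f,g_u,g_r$ with the following edges, where $s\in\{u,r\}$.
\begin{center}
\small
\begin{tabular}{lcccccccc}
\toprule
edge&$s$&$a_s,b_s$&$z_s$&$c$&$a,b$&$y$&$t$&$p$\\
\midrule
ends&$x\to x$&$x\to g_s$&$g_s\to x$&$x\to f$&$f\to x$&$\sigma\to x$&$x\to\tau$&$\sigma\to\tau$\\
label&$s$&$s$&$1$&$1$&$u$&$1$&$1$&$r$\\
\bottomrule
\end{tabular}
\end{center}
Let $L_2$ be the path language of label $r$. Give $a,a_u,a_r$ type $1$ and all other letters type $0$. The nonempty paths of type $1$ are $a$, $a_s$ and $aa_s$. None is closed, so Lemma~\ref{lem:path} applies. Since $u,r$ generate $\Gamma$ as a monoid, every path not running from $\sigma$ to $\tau$ is live.

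Let $W_\gamma$ be the set of possibly empty paths from $x$ to $x$ with label $\gamma$. Put $U=W_u$ and $R=W_r$.

\begin{lemma}[Forced visits]
\label{lem:visits}
If $\gamma\ne1$ has reduced word $s_1\cdots s_k$, then $W_\gamma=W_{s_1}\cdots W_{s_k}$. Also $W_1\setminus\{\eps\}=RR$.
\end{lemma}

\begin{proof}
The labels accumulated at successive visits to $x$ form a walk in $\Gamma$ with steps $u$ and $r$, starting at $(0,+)$. A walk that reaches height $n>0$ visits $(1,+),\dots,(n,+)$ in order. A walk that reaches height $-n<0$ visits $(0,-),(-1,-),\dots,(-n,-)$ in order. These lists contain the values of all nonempty proper prefixes of the reduced word, and cutting at these visits proves the first identity. A nonempty closed walk visits $(0,-)$, either at its first step or when it comes down from height $1$. This proves the second.
\end{proof}

Define \emph{entry sets} for the origins $\sigma,g_s,f$ and \emph{exit sets} for the ends $\tau,f,g_s$ by
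\[
Y=yW_1,\quad Z_s=z_sW_1,\quad F=\{a,b\}W_1;\qquad
T=W_1t,\quad C=W_1c,\quad G_s=W_1\{a_s,b_s\}.
\]
By Lemma~\ref{lem:visits}, each live path set other than $L_2$ equals the product of its \emph{expression}. This consists of the entry set of its origin, then symbols $U,R$ spelling a reduced word, then the exit set of its end. The entry or exit set is omitted at $x$. The one exception is $W_1\setminus\{\eps\}$, whose expression is $RR$.

Call the symbols other than $F,G_u,G_r$ \emph{solid}. The \emph{weight} of the path set is the number of solid symbols in its expression.

\begin{proposition}[Prime classification for $L_2$]
\label{prop:L2}
The pair $(L_2,h)$ is admissible and has UF. The class $L_2$ is prime. Any other live class of type $0$ is prime if and only if its path set has weight at most one.
\end{proposition}

\begin{proof}
The class $L_2$ contains the letter $p$. The path sets of weight zero are $F$, $G_s$ and $FG_s$, and each splits into two classes. Those in $F$ and $G_s$ are lexical. The class $\{aa_s\}$ has the unique factorization $\{a\}\{a_s\}$. The class $FG_s\setminus\{aa_s\}$ contains $ab_s$ and $ba_s$, so it is left-rigid. All remaining live path sets are classes of type $0$.

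An expression of weight one is $H$, $FH$, $HG_s$ or $FHG_s$ with $H$ solid. The first three are respectively lexical, left-rigid and right-rigid. The shortest words of $FHG_s$ have length three. Their first letters do not lie in one class, and neither do their last letters. As in Lemma~\ref{lem:test}, this excludes both possible cuts. So all these classes are prime.

In an expression of weight at least two, attach $F$ and $G_s$, if present, to the adjacent solid symbol. This gives an exact factorization into at least two primes. Each block of length at least two again spells an expression of weight at least two. The factorization is therefore irreducible, and it is unique by Lemma~\ref{lem:test}. Finally, only finitely many expressions have weight at most one.
\end{proof}

\begin{theorem}[Failure of context-free presentation]
\label{thm:noncf}
The language $\Val_{L_2}$ is not context-free.
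\end{theorem}

\begin{proof}
For $n_1,n_2,n_3,n_4\ge1$ consider the following sequence of type-$0$ primes:
\begin{align*}
\alpha={}&\pr{YG_u}\pr{Z_uG_u}^{n_1-1}\pr{Z_uG_r}\,
\pr{Z_rG_u}\pr{Z_uG_u}^{n_2-1}\pr{Z_uG_r}\,\pr{Z_r}\\
&\pr C\pr{FC}^{n_3-1}\pr{FR}\,\pr C\pr{FC}^{n_4-1}\pr{FT}.
\end{align*}
Its label is $u^{n_1}ru^{n_2}ru^{n_3}ru^{n_4}$, so it has class $L_2$ exactly when $n_1+n_3=n_2+n_4$. Assume this equation, and represent each prime by a shortest word. The labels accumulated at the visits to $x$ form a walk. Its two parts, corresponding to the two lines of $\alpha$, are
\begin{align*}
\Pi_1&:\ (0,+),\dots,(n_1,+),(n_1,-),\dots,(n_1-n_2,-),(n_1-n_2,+),\\
\Pi_2&:\ (n_1-n_2,+),\dots,(n_4,+),(n_4,-),\dots,(0,-).
\end{align*}
The sequence $\alpha$ has one boundary at $g_u$ or $g_r$ inside each step of $\Pi_1$, and one at $f$ inside each $u$-step of $\Pi_2$. Its only other interior boundaries are at $x$, at the junction of the two parts and at the term $(n_4,-)$ of $\Pi_2$.

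For a proper block, let $\gamma,\gamma'$ be the terms of the walk at its first and last visits to $x$. Its weight is $|\gamma^{-1}\gamma'|$, plus one if it starts at $\sigma$ or some $g_s$, plus one if it ends at $f$ or $\tau$. We apply Proposition~\ref{prop:L2}.

Suppose the block starts at $x$ or $f$. It then lies over $\Pi_2$, which has no repeated term. If it ends at $f$ or $\tau$, weight at most one forces $\gamma=\gamma'$, and the block is a single prime. If it ends at $x$, then $\gamma=(i,+)$ and $\gamma'=(n_4,-)$. The weight $n_4-i+1$ is at most one only for the single prime $\pr{FR}$. So these blocks never violate validity.

Suppose the block starts at $\sigma$ or some $g_s$. Its class is prime exactly when it ends at $x$, $g_u$ or $g_r$ and $\gamma=\gamma'$. The possible starts correspond bijectively, through $\gamma$, to the positions of $\Pi_1$. The ends of this kind correspond, through $\gamma'$, to the positions of $\Pi_1$ and the term $(n_4,-)$ of $\Pi_2$. Taking the same position twice gives a single prime. Hence $\alpha$ is valid exactly when $\Pi_1$ has no repeated term and avoids $(n_4,-)$. This means $n_1<n_2$ and $n_1<n_4$.

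The sequences $\alpha$ form a regular language. A rational transduction therefore maps $\Val_{L_2}$ onto
\[
K=\{\mathtt a^{n_1}\mathtt b^{n_2}\mathtt c^{n_3}\mathtt d^{n_4}:
n_i\ge1,\ n_1+n_3=n_2+n_4,\ n_1<n_2,\ n_1<n_4\}.
\]
It suffices to show that $K$ is not context-free. Let $N$ be a pumping constant, and take the exponents $(N,N+1,N+2,N+1)$. The pumped factors meet at most two adjacent runs. To preserve the equation, they must contain equal positive numbers of two adjacent letters. For $\mathtt a,\mathtt b$, pumping up violates $n_1<n_4$. For $\mathtt b,\mathtt c$, pumping down violates $n_1<n_2$. For $\mathtt c,\mathtt d$, pumping down violates $n_1<n_4$.
\end{proof}

\section{Unbounded recurrence: five-element witnesses}

One more element allows equations~\eqref{eq:four} to be satisfied. Let $M_5=\{1,\mu,\mu',\zeta,0\}$, where $1$ is the identity and, for $m\ne1$,
\[
m\mu=m\mu'=m,\qquad m\zeta=m0=0.
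\]
This is associative. Under either bracketing, a product of three non-identity elements equals the first if the other two lie in $\{\mu,\mu'\}$, and equals $0$ otherwise.

Let $I$ be $\{0\}$ or $\{-1,0,1\}$. Take the following graph on $\sigma,\tau,x,g$, with labels in $\mathbb Z$ and $i\in I$.
\begin{center}
\small
\begin{tabular}{lcccccccc}
\toprule
edge&$u_i$&$a_i$&$b_i$&$c_i$&$y$&$z$&$t$&$p$\\
\midrule
ends&$x\to x$&$x\to g$&$x\to g$&$x\to g$&$\sigma\to x$&$g\to x$&$x\to\tau$&$\sigma\to\tau$\\
label&$i$&$i$&$i$&$i$&$0$&$0$&$0$&$0$\\
type&$0$&$\mu$&$\mu'$&$0$&$\zeta$&$\zeta$&$0$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Let $L_I$ be the path language of label $0$. Put
\[
Y=\{y\},\qquad Z=\{z\},\qquad Y_i=\{ya_i,yb_i\},\qquad Z_i=\{za_i,zb_i\}.
\]
Let $U_n,G_n,T_n$ be the sets of type-$0$ paths of label $n$ from $x$ to $x,g,\tau$, respectively. When $I=\{0\}$, only $n=0$ occurs.

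\begin{proposition}[Factorization for $L_I$]
\label{prop:LI}
The pair $(L_I,h)$ is admissible and has UF. Its primes are $Y,Z,T_0,L_I$, the classes $\{a_i\},\{b_i\},U_i,G_i,Y_i,Z_i$ for $i\in I$, and $G_{\pm2}$ when $I\ne\{0\}$. In particular, the following live classes are composite:
\begin{enumerate}[label=(\roman*),nosep]
\item those of type $0$ with origin $\sigma$ or $g$, other than $L_I$;
\item those with origin $x$ whose label has absolute value at least three.
\end{enumerate}
\end{proposition}

\begin{proof}
No nonempty word has type $1$, so Lemma~\ref{lem:path} applies. The live non-unit classes of nonzero type are $\{a_i\},\{b_i\},Y,Z,Y_i,Z_i$. Those of type $0$ are
\[
U_n,\quad G_n,\quad T_n,\quad ZU_n,\quad ZG_n,\quad ZT_n,\quad YU_n,\quad YG_n,\quad L_I.
\]
Among the claimed primes, $Y_i,Z_i,G_{\pm2}$ have shortest length two and are right-rigid. The others are lexical.

Between successive visits to $x$, the accumulated label changes by at most one. The same holds after the last visit. So for $I\ne\{0\}$ and $n\ge1$,
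\[
U_{\pm n}=U_{\pm1}^n,\qquad T_{\pm n}=U_{\pm1}^nT_0,\qquad G_{\pm(n+2)}=U_{\pm1}^nG_{\pm2}.
\]
These identities, together with an initial $Y$ or $Z$ where present, factor all remaining classes. The set product of each block of these factorizations is a class. They are therefore irreducible, and Lemma~\ref{lem:test} gives UF.
\end{proof}

\begin{theorem}[Sharpness at order five]
\label{thm:five}
For $I=\{0\}$, the relative quotient is finite and FRP fails. For $I=\{-1,0,1\}$, the intersection of $\Val_{L_I}$ with some regular language has a non-semilinear Parikh image, so $\Val_{L_I}$ is not multiple context-free.
\end{theorem}

\begin{proof}
For $I=\{0\}$ the language is regular, so the quotient is finite. For each $m\ge0$ the prime sequence $Y_0Z_0^mZT_0$ has class $L_I$. Its proper blocks of length at least two all fall under Proposition~\ref{prop:LI}(i), so it is valid.

For $I=\{-1,0,1\}$ consider the regular set of prime sequences
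\[
\mathcal R=Y_1Z_1^*Z\,\bigl(G_{-2}Z_{-1}^*Z\,G_2Z_1^*Z\bigr)^+\,T_0.
\]
Take a member with $k$ repetitions of the bracket, and let $n_0,\dots,n_{2k}$ be the successive exponents of $Z_{\pm1}$. The \emph{height} of a boundary is the label of the prefix before it. The boundaries at $x$ are those following a $Z$. Call them turns $0,\dots,2k$. Their heights are
\[
H_0=1+n_0,\qquad H_j=H_{j-1}+(-1)^j(2+n_j).
\]
All other interior boundaries are at $g$.

Suppose $n_{j+1}\ge n_j$ for some $1\le j<2k$. Take the block that starts at turn $j-1$, reaches turn $j$, and continues through the next $1+n_j$ primes. It runs from $x$ to $g$ with label $0$ and type $0$, so its class is the prime $G_0$. A valid member of $\mathcal R$ therefore satisfies $n_1>\dots>n_{2k}$, and has length at least $k(2k-1)$.

Every $k\ge1$ occurs in a valid member. Choose the exponents so that
\[
H_j=3(-1)^j(2k-j).
\]
Then all $n_j\ge1$ and $H_{2k}=0$, so the sequence has class $L_I$. Proper blocks of length at least two that start at $\sigma$ or $g$ are composite by Proposition~\ref{prop:LI}(i). Consider a block of length at least two that starts at turn $j$, so that $j<2k$. If it ends no later than turn $j+1$, its label has absolute value at least three, because $n_{j+1}\ge1$. If it ends later, its final height has absolute value at most $|H_{j+1}|=|H_j|-3$, with the same conclusion. Proposition~\ref{prop:LI}(ii) shows that it is composite.

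The number $k$ counts the occurrences of $G_2$. If the Parikh image of $\Val_{L_I}\cap\mathcal R$ were semilinear, some linear component would have a period with positive $G_2$-coordinate. Iterating that period would give words of length $O(k)$ for unbounded $k$, contradicting the quadratic lower bound. The last assertion follows from (F1).
\end{proof}

\section{An 11-element quotient witness}

The regular language $L_{\{0\}}$ has more relative classes than its observer has elements. We now return to the setting of~\cite[Section~12]{K}, where $L=\{a,b\}^+$ and the observer is the whole quotient.

Put $A=b^*a$ and $B=b^+$, and let
\[
T_n=\{w:|w|_a=n\}\quad(n=3,4),\qquad
T_n=\{w:|w|_a\in\{n,n+3,n+6,\dots\}\}\quad(n=5,6,7).
\]
The eleven sets
\[
\{\eps\},\quad B,\quad A,\quad AB,\quad AA,\quad AAB,\quad T_3,\quad T_4,\quad T_5,\quad T_6,\quad T_7
\]
partition $\{a,b\}^*$. For a nonempty word they record $|w|_a$, with threshold five and period three, and also the last letter when $|w|_a\le2$. These data for a product are determined by the data for its factors, so the partition is a congruence. Let $h$ be its quotient morphism.

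\begin{theorem}[UF--FRP separation with eleven classes]
\label{thm:eleven}
The pair $(\{a,b\}^+,h)$ is admissible and has UF. Its primes are $A,B,T_3,T_5$, and
\[
\pr A\pr{T_3}^m\pr A\in\Val_{T_5}\qquad(m\ge1).
\]
\end{theorem}

\begin{proof}
All nonempty words have the same contexts, and only $\eps$ has type $1$. So $\theta=\ker h$ and the pair is admissible.

The classes $A,B$ are lexical, and $AB,AA,AAB$ factor as written. These factorizations are unique, because the shortest words $ab,aa,aab$ have no factor of length at least two in a prime class. Cutting a word after its first $a$ gives
\[
T_4=AT_3,\qquad T_6=AT_5,\qquad T_7=AT_6=AAT_5.
\]

The shortest word of $T_n$ is $a^n$. An exact prime factorization of $T_n$ can therefore use only $A,T_3,T_5$, and their shortest lengths $1,3,5$ must sum to $n$. The last factor is not $A$, because $a^nb\in T_n$. For $n\ge5$ the factor $T_5$ must occur, because $|w|_a$ is unbounded on $T_n$. For $n=3,\dots,7$ this leaves exactly
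\[
T_3,\qquad AT_3,\qquad T_5,\qquad AT_5,\qquad AAT_5.
\]
Since prime factorizations exist, $T_3$ and $T_5$ are prime, and UF holds.

The sequence $\pr A\pr{T_3}^m\pr A$ carries $3m+2$ letters $a$, so its class is $T_5$. A proper block of length at least two carries $3j+1$ of them with $j\ge1$, or $3j$ with $j\ge2$. Its class is $T_4$, $T_7$ or $T_6$, all composite.
\end{proof}

\section{Resulting hierarchy and thresholds}

\begin{theorem}[Exact observer thresholds]
Among admissible pairs with UF, the least order of an observer permitting each behaviour is as follows. The values are the same if UF is not required.
\begin{center}
\upshape
\begin{tabular}{lc}
\toprule
Behaviour&least $|M|$\\
\midrule
some $\Val_P$ is infinite (FRP fails)&$2$\\
all $\Val_P$ are context-free, but FSRP fails&$2$\\
some $\Val_P$ is not context-free&$2$\\
some $\Val_P$ is not multiple context-free&$5$\\
the relative quotient is finite and FRP fails&$5$\\
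\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The witnesses are given by Theorems~\ref{thm:nonreg}, \ref{thm:noncf} and~\ref{thm:five}, with Propositions~\ref{prop:L2} and~\ref{prop:LI}. An admissible pair whose observer is a group has at most $|\Pcal|^2$ valid productions~\cite[Remark~7.5 and Theorem~7.22]{K}; the case of the trivial observer goes back to Clark~\cite{Clark}. This gives the first three lower bounds. The last two are Theorem~\ref{thm:mcf} and Corollary~\ref{cor:finite}.
\end{proof}

\section{Open problems}

\begin{question}[Least quotient]
We have determined the least observer, but not the least quotient. Is there an admissible pair with UF, without FRP, and with fewer than eleven relative classes?
\end{question}

\begin{question}[Fan-out]
The constant in Theorem~\ref{thm:rec} depends on the pair. Does one fixed fan-out suffice in Theorem~\ref{thm:mcf} for all pairs with $|M|\le4$?
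\end{question}

\begin{question}[Deciding FSRP]
Given a grammar for $L$ and a morphism $h$ such that $(L,h)$ is admissible, is it decidable whether FSRP holds?
\end{question}

\section{Conclusion}

FSRP is a proper restriction on admissible pairs, even under unique factorization. Two observer elements already allow valid-return languages that are not context-free. With at most four elements, a valid word returns to each state only boundedly often, which keeps these languages multiple context-free and makes them finite for regular $L$. With five elements both conclusions can fail.

\end{document}
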